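\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\journal{}

\newcommand{\PR}[1]{\Pr\!\left\{#1\right\}}
\newcommand{\bE}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\thet}{\boldsymbol{\theta}}
\newcommand{\thetz}{\boldsymbol{\theta}^0}
\newcommand{\thetmin}{\theta_{\min}}
\newcommand{\bN}{\boldsymbol{N}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of a Non-Asymptotic Wilks Theorem for Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the log-likelihood ratio of $n$ independent samples from a
distribution on $r+1$ symbols. Molavipour, Bassi, and Skoglund gave an explicit
bound on the gap between its cumulative distribution function (\emph{cdf}) and
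that of a $\chi^2_r$ variable, using matrix concentration and a multivariate
Berry--Esseen theorem. We give a short proof that needs neither. The binary case
follows from one scalar Taylor expansion and the classical normal approximation
of the binomial law, and the general case follows by merging two symbols at a
time. The resulting bound is stronger than the original: it has no tuning
parameters, it does not shift the argument of the \emph{cdf}, and its error term
is smaller by a factor of at least $50\,r^{1/4}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A likelihood ratio test compares a hypothesized distribution with the maximum
likelihood (ML) estimate. Its threshold is usually set by Wilks'
theorem~\cite{Wilks}, which says that in a regular model with $r$ free parameters
the log-likelihood ratio (LLR)
\begin{equation}
\Lambda_n \triangleq 2\Big[\max_{\thet\in\varTheta} L_n(\thet)-L_n(\thetz)\Big]
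\label{eq:LLR}
\end{equation}
converges in distribution to $\chi^2_r$. Here $L_n$ is the log-likelihood of $n$
independent and identically distributed (i.i.d.) samples and $\thetz$ is the true
parameter. To certify the level of the test at a given $n$, one needs an explicit
bound on the error of this approximation.

For distributions on a finite alphabet, such a bound is the main theorem of
Molavipour, Bassi, and Skoglund~\cite[Thm.~1]{MBS}. Their proof uses seven lemmas
and has two stages. First, $\Lambda_n$ is reduced to a quadratic form by
multivariate Taylor expansions, a Neumann series for the inverse of the empirical
information matrix, and the Hoeffding and matrix Bernstein inequalities. Then the
quadratic form is compared with $\chi^2_r$ by the multivariate Berry--Esseen
theorem of Bentkus~\cite{Bentkus}.

Other treatments also pass through a quadratic form. Anastasiou and
Reinert~\cite{AR} and Gaunt~\cite{Gaunt} rely on Stein's method and obtain
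explicit bounds for smooth test functions. The bound for the \emph{cdf} deduced
in~\cite[Cor.~2.4]{Gaunt} has order $n^{-1/10}$ for two symbols and $n^{-1/6}$
otherwise. For three or more symbols, rates faster than $n^{-1/2}$ are known, with
unspecified constants; see the survey in~\cite[Sec.~2.2]{PU}.

The works closest to ours in method concern related questions. Mardia et
al.~\cite{Mardia} and Agrawal~\cite{Agrawal} use the chain rule for relative
entropy to reduce concentration bounds for $\Lambda_n$ to the binary case, and we
borrow this induction from them. Conditional binomials also underlie Carter's
Gaussian approximation of multinomial experiments~\cite{Carter}. In the binary
case, the signed square root of the LLR is known to be very close to Gaussian; see
Harremo\"es and Tusn\'ady~\cite{HT}, and the sharp inequalities of Zubkov and
Serov~\cite{ZS}, which go back to Alfers and Dinges. We will not need those
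inequalities.

Our contribution is a short proof of~\cite[Thm.~1]{MBS}, by way of a stronger
bound. It rests on two observations. For two symbols, the \emph{reciprocals} of
$\sqrt{\Lambda_n}$ and of the absolute standardized count are close for every
sample, so no exceptional event has to be controlled. For more symbols, the errors
in the \emph{cdf} simply add along the chain rule. The only result quoted in the
proof is the one-dimensional Berry--Esseen inequality for coin tosses. We also
point out that the upper bound printed in~\cite{MBS} needs a restriction on one of
its parameters, which is implicit in the original proof
(Remark~\ref{rem:range}).

Section~\ref{sec:prel} fixes the model. Section~\ref{sec:main} states our bound
and derives the theorem of~\cite{MBS} from it. The bound is proved in
Section~\ref{sec:proof}, and the two approaches are compared in
Section~\ref{sec:disc}.

\section{Preliminaries}
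\label{sec:prel}

\subsection{Notation}

We write $[i:j]$ for $\{i,\dots,j\}$. Logarithms are natural, and a term
$k\log(\cdot)$ with $k=0$ is zero. The variables $Z,Z_1,Z_2,\dots$ are standard
Gaussian, independent of each other and of the samples. The \emph{cdf} of
$\chi^2_r$ is
\[
F(r,a)\triangleq\PR{Z_1^2+\dots+Z_r^2<a},\qquad a\in\mathbb{R}.
\]
We use the same formula for $r=0$, when the sum is zero.

\subsection{Model Definition}

Let $\varTheta$ be the set of all probability mass functions (\emph{pmf}s) on
$[1:r+1]$, and let $X_1,\dots,X_n$ be i.i.d.\ with \emph{pmf}
$\thetz=(p_1,\dots,p_{r+1})$. In~\cite{MBS} these probabilities are denoted
$\theta^0_1,\dots,\theta^0_r,\theta^0_{\mathrm{res}}$.

\begin{assumption}\label{asm:pos}
$\thetmin\triangleq\min_{j\in[1:r+1]}p_j>0$.
\end{assumption}

It is further assumed in~\cite{MBS} that the empirical information matrix is
non-singular. We do not need this.

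\subsection{ML Estimation}

Let $N_j$ be the number of samples equal to $j$. The likelihood is maximized by
the empirical \emph{pmf} $(N_j/n)_j$, so~\eqref{eq:LLR} becomes
\begin{equation}
\Lambda_n=2\sum_{j=1}^{r+1}N_j\log\frac{N_j}{np_j}\,.
\label{eq:counts}
\end{equation}
For $k$ successes in $m\ge0$ trials with success probability $q\in(0,1)$, we
denote the corresponding binary LLR by
\begin{equation}
G_{m,q}(k)\triangleq 2k\log\frac{k}{mq}+2(m-k)\log\frac{m-k}{m(1-q)}\,.
\label{eq:G}
\end{equation}

\subsection{Normal Approximation of the Binomial Law}

The classical Berry--Esseen inequality states that if $Y_1,\dots,Y_m$ are i.i.d.\
with mean zero and variance one, then
\[
\sup_t\left|\PR{\frac{Y_1+\dots+Y_m}{\sqrt m}\le t}-\PR{Z\le t}\right|
\le C_0\,\frac{\bE{|Y_1|^3}}{\sqrt m}\,,
\]
and one may take $C_0=1/2$~\cite{KS}. A standardized Bernoulli$(q)$ variable has
$\bE{|Y_1|^3}=(q^2+(1-q)^2)/\sqrt{q(1-q)}\le1/\sqrt{q(1-q)}$. Hence, if
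$K\sim\mathrm{Bin}(m,q)$ with $m\ge1$, and
\begin{equation}
\sigma\triangleq\sqrt{mq(1-q)}\,,\qquad W\triangleq\frac{K-mq}{\sigma}\,,
\label{eq:W}
\end{equation}
then every interval $I\subseteq\mathbb{R}$ satisfies
\begin{equation}
\big|\PR{W\in I}-\PR{Z\in I}\big|\le\frac1\sigma\,.
\label{eq:BE}
\end{equation}

\section{Main Results}
\label{sec:main}

The quantity to be bounded is $P_n^*\triangleq\PR{\Lambda_n<a}$. Since
relabeling the symbols does not change~\eqref{eq:counts}, we may take the last
symbol to be a most likely one.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:pos} hold, and label the symbols so that
$p_{r+1}=\max_jp_j$. For all $n\ge1$ and $a\in\mathbb{R}$,
\begin{equation}
\big|P_n^*-F(r,a)\big|\le\sum_{j=1}^{r}\sqrt{\frac{8}{np_j}}\,.
\label{eq:main}
\end{equation}
\end{theorem}

The proof is given in Section~\ref{sec:proof}. We first deduce the theorem
of~\cite{MBS}. Its parameters are collected in Table~\ref{tab:param}; none of them
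depends on the labeling.

\begin{table}[t]
\caption{Parameters of Corollary~\ref{cor:MBS}, as defined in~\cite{MBS}}
\label{tab:param}
\centering
\begin{tabular}{c}
\toprule
$\begin{aligned}
\delta_s&=\delta'/(1-\delta')\\
\Delta(n)&=\delta_s a
 +\frac{n\,r^3\delta^2/(1-\delta')}{(\thetmin-\sqrt{r\delta})^6}
 +\frac{2n\,r^{3/2}\delta^{3/2}}{3(\thetmin-\sqrt{r\delta})^3}\\
\mu&=\epsilon(n,\delta')+2r\exp(-2n\delta/r)+h(\thetz)/\sqrt n\\
h(\thetz)&=400\,r^{1/4}\sum\nolimits_{j=1}^{r+1}p_j^{-1/2}(1-p_j)^{3/2}\\
\epsilon(n,\delta')&=2r\exp\!\big(-\tfrac12\,n\,\delta'^2/(\omega+\delta'\nu/3)\big)\\
\omega&=\thetmin^{-3}\big(1-\thetmin(r-1)^2+r^2\big)\\
\nu&=\max\big\{(r+1)\thetmin^{-1},\ r(\thetmin^{-2}-\thetmin^{-1})-1,\
 \thetmin^{-2}-\thetmin^{-1}\big\}
\end{aligned}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[{\cite[Thm.~1]{MBS}}]\label{cor:MBS}
Let Assumption~\ref{asm:pos} hold, and let $r\ge1$, $0<\delta<\thetmin^2/r$, and
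$0<\delta'<1$. Then
\begin{equation}
F\!\left(r,a-\frac{\Delta(n)}{1+\delta_s}\right)-\mu\;\le\;P_n^*\;\le\;
F\!\left(r,a+\frac{\Delta(n)}{1-\delta_s}\right)+\mu\,,
\label{eq:MBS}
\end{equation}
where the upper bound requires the denominator $1-\delta_s$ to be positive.
\end{corollary}

\begin{proof}
Label the symbols as in Theorem~\ref{thm:main}. For $j\le r$ we have $p_j\le1/2$,
so $8(1-p_j)^{3/2}\ge\sqrt8$. Thus~\eqref{eq:main} gives
\begin{equation}
\big|P_n^*-F(r,a)\big|
\le\frac{8}{\sqrt n}\sum_{j=1}^rp_j^{-1/2}(1-p_j)^{3/2}
\le\frac{h(\thetz)}{50\,r^{1/4}\sqrt n}\le\frac{\mu}{50\,r^{1/4}}\,.
\label{eq:compare}
\end{equation}
If $a\ge0$, then $\Delta(n)>0$, and~\eqref{eq:MBS} follows because $F(r,\cdot)$ is
non-decreasing. If $a<0$, then $P_n^*=0$ and the upper bound is trivial. In that
case the lower bound equals $-\mu$, since
$a-\Delta(n)/(1+\delta_s)\le a/(1+\delta_s)<0$.
\end{proof}

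\begin{remark}\label{rem:range}
The condition $1-\delta_s>0$, that is, $\delta'<1/2$, is not stated in~\cite{MBS}.
It is used there when an inequality is divided by $1-\delta_s$, in step $(e)$
of~\cite[Eq.~(64)]{MBS}, and it cannot be dropped. At $\delta'=1/2$ the upper
bound is undefined. For $\delta'>1/2$ and $a>0$ we have
$a+\Delta(n)/(1-\delta_s)\le a/(1-\delta_s)<0$, so it would read $P_n^*\le\mu$.
This is false for large $n$, because $\mu\to0$ while $P_n^*\to F(r,a)>0$. The
failure occurs already for $r=1$, where the empirical information is positive for
every sample. The unshifted bound~\eqref{eq:compare} holds for all
$0<\delta'<1$.
\end{remark}

\begin{proposition}[Growing alphabets]\label{prop:dim}
Let $r$ and $\thetz$ depend on $n$. If $r^2/(n\thetmin)\to0$, then
$\sup_a|P_n^*-F(r,a)|\to0$. In particular, if $\thetmin\ge c/r$ for a constant
$c>0$, it suffices that $r^3/n\to0$.
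\end{proposition}

\begin{proof}
The right-hand side of~\eqref{eq:main} is at most $\sqrt{8r^2/(n\thetmin)}$.
\end{proof}

For comparison, the condition stated in~\cite[Prop.~1]{MBS} is $r^6/n\to0$, with
the dependence on $\thetmin$ left untracked.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We treat two symbols first and then argue by induction on $r$.

\subsection{Binary Alphabet}

\begin{lemma}\label{lem:binary}
Let $K\sim\mathrm{Bin}(m,q)$ with $m\ge0$ and $0<q<1$. For all $a\in\mathbb{R}$,
\[
\big|\PR{G_{m,q}(K)<a}-F(1,a)\big|\le\frac{2}{\sqrt{(m+1)\,q(1-q)}}\,.
\]
\end{lemma}

\begin{proof}
For $m\le1$ the right-hand side exceeds one, and for $a\le0$ the left-hand side is
zero. So let $m\ge2$ and $a>0$. Put $G\triangleq G_{m,q}(K)$ and
$x\triangleq K/m$, and take $\sigma$ and $W$ from~\eqref{eq:W}.

We have $G=2mf(x)$, where $f(y)\triangleq y\log\frac yq+(1-y)\log\frac{1-y}{1-q}$
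is continuous on $[0,1]$, with $f(q)=f'(q)=0$ and $f''(y)=\frac1{y(1-y)}$ on
$(0,1)$. Suppose that $x\ne q$. By Taylor's theorem there is a $\xi$ strictly
between $q$ and $x$ such that
\[
G=\frac{m(x-q)^2}{\xi(1-\xi)}\,,\qquad\text{whereas}\qquad
W^2=\frac{m(x-q)^2}{q(1-q)}\,.
\]
Therefore
\[
\left|\frac{|W|}{\sqrt G}-1\right|
\stackrel{(a)}{\le}\left|\frac{W^2}{G}-1\right|
=\frac{|\xi-q|\,|1-\xi-q|}{q(1-q)}
\stackrel{(b)}{\le}\frac{|x-q|}{q(1-q)}=\frac{|W|}{\sigma}\,,
\]
where $(a)$ uses $|t-1|\le|t^2-1|$ for $t\ge0$, and $(b)$ uses
$|\xi-q|\le|x-q|$ and $|1-\xi-q|\le1$. Dividing by $|W|$ gives
\begin{equation}
\left|\frac1{\sqrt G}-\frac1{|W|}\right|\le\frac1\sigma\,.
\label{eq:recip}
\end{equation}
If $x=q$, then $G=W=0$ and we read both reciprocals as $+\infty$. With
$u\triangleq1/\sqrt a$, the event $\{G<a\}$ is $\{1/\sqrt G>u\}$, and so
\begin{equation}
\PR{\frac1{|W|}>u+\frac1\sigma}\le\PR{G<a}\le\PR{\frac1{|W|}>u-\frac1\sigma}.
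\label{eq:sandwich}
\end{equation}

Each of the two outer events says that $W$ lies in an interval, possibly all of
$\mathbb{R}$. By~\eqref{eq:BE}, replacing $W$ with $Z$ changes its probability by
at most $1/\sigma$. Moreover, the density of $1/|Z|$ at $t>0$ is
\[
\sqrt{\frac2\pi}\;\frac{e^{-1/(2t^2)}}{t^2}\le\sqrt{\frac2\pi}\;\frac2e<0.6\,,
\]
so removing the shift $\pm1/\sigma$ costs at most a further $0.6/\sigma$. Both
ends of~\eqref{eq:sandwich} are thus within $1.6/\sigma$ of
$\PR{1/|Z|>u}=F(1,a)$. The claim follows because $m\ge\frac23(m+1)$ and
$1.6\sqrt{3/2}<2$.
\end{proof}

\subsection{General Alphabet}

For $r=0$ we have $\Lambda_n=0$, and both sides of~\eqref{eq:main} vanish. Let
$r\ge1$, and assume~\eqref{eq:main} for $r-1$. Merge the symbols $r$ and $r+1$,
and set
\[
s\triangleq p_r+p_{r+1}\,,\qquad q\triangleq\frac{p_r}{s}\le\frac12\,,\qquad
M\triangleq N_r+N_{r+1}\sim\mathrm{Bin}(n,s)\,.
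\]
The merged samples have counts $\bN'\triangleq(N_1,\dots,N_{r-1},M)$ and
\emph{pmf} $(p_1,\dots,p_{r-1},s)$, whose last entry is again the largest. Let
$\Lambda_n'$ be their LLR. From~\eqref{eq:counts} and~\eqref{eq:G} we obtain the
chain rule
\[
\Lambda_n-\Lambda_n'
=2N_r\log\frac{N_r}{np_r}+2N_{r+1}\log\frac{N_{r+1}}{np_{r+1}}-2M\log\frac{M}{ns}
=G_{M,q}(N_r)\,.
\]
Given $\bN'$, the values of $\Lambda_n'$ and $M$ are fixed and
$N_r\sim\mathrm{Bin}(M,q)$. Hence
\begin{align}
\big|\PR{\Lambda_n<a}-\PR{\Lambda_n'+Z^2<a}\big|
&\stackrel{(a)}{\le}\bE{\frac{2}{\sqrt{(M+1)\,q(1-q)}}}\nonumber\\
&\stackrel{(b)}{\le}\frac{2}{\sqrt{ns\,q(1-q)}}
\stackrel{(c)}{\le}\sqrt{\frac{8}{np_r}}\,.
\label{eq:step}
\end{align}
Here $(a)$ is Lemma~\ref{lem:binary}, applied conditionally on $\bN'$ at the point
$a-\Lambda_n'$. Step $(b)$ is Jensen's inequality for the square root, together
with
\[
\bE{\frac1{M+1}}=\int_0^1\bE{t^M}dt=\int_0^1(1-s+st)^n\,dt\le\frac1{(n+1)s}\,.
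\]
Step $(c)$ uses $sq=p_r$ and $1-q\ge1/2$.

Finally, we condition on $Z$ and apply the induction hypothesis to $\Lambda_n'$ at
the point $a-Z^2$. Since $\bE{F(r-1,a-Z^2)}=F(r,a)$, this gives
\begin{equation}
\big|\PR{\Lambda_n'+Z^2<a}-F(r,a)\big|\le\sum_{j=1}^{r-1}\sqrt{\frac8{np_j}}\,.
\label{eq:IH}
\end{equation}
Adding~\eqref{eq:step} and~\eqref{eq:IH} proves Theorem~\ref{thm:main}. \qed

\section{Discussion and Final Remarks}
\label{sec:disc}

We close by describing what has become of the two stages of the proof
in~\cite{MBS}.

\subsection{Quadratic Approximation}

The difference between the LLR and its quadratic approximation is small only for
typical samples. In~\cite{MBS}, the atypical ones are removed by two concentration
inequalities, and this is the origin of $\delta$, $\delta'$, $\Delta(n)$, and
$\epsilon(n,\delta')$. Inequality~\eqref{eq:recip} holds however far $K$ is from
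its mean, even when a symbol is never observed. Since $1/|Z|$ has a bounded
density, it converts directly into a bound that is uniform in $a$.

\subsection{$\chi^2$ Approximation}

The induction builds $\chi^2_r$ one squared Gaussian at a time, which is why no
multivariate limit theorem is needed. A refined value of $C_0$ is not needed
either. With the textbook value $C_0=3$~\cite[Sec.~XVI.5]{Feller}, the constant
$1.6$ in the proof of Lemma~\ref{lem:binary} becomes $6.6$. The
bound~\eqref{eq:main} then grows by a factor of less than $5$, and
Corollary~\ref{cor:MBS} still follows, as~\eqref{eq:compare} has a factor of $50$
to spare.

For $r=1$, Theorem~\ref{thm:main} is sharp up to a constant. If $np_1$ is an
integer, then $\PR{\Lambda_n=0}\ge1/\sqrt{8np_1}$ by~\cite[Lem.~17.5.1]{CT}.
Letting $a\downarrow0$ shows that the supremum of the error is at least one eighth
of~\eqref{eq:main}.

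As a numerical illustration, take the example of~\cite{MBS}, in which $r=1$ and
$p_1=0.4$. There $h(\thetz)\approx424.6$, so $\mu>1$ and~\eqref{eq:MBS} is vacuous
for all $n\le180\,000$. The bound~\eqref{eq:main} equals $\sqrt{20/n}$, which is
below $0.011$ at $n=180\,000$.

\subsection{Conclusion}

The finite-sample Wilks theorem of~\cite{MBS} follows, in a stronger form, from
one lemma on the binomial law and the chain rule. The induction adds the errors of
its $r$ steps and ignores the smoothing that each step provides for the others. It
therefore does not reach the faster rates known for $r\ge2$~\cite[Sec.~2.2]{PU},
and we do not claim that the condition in Proposition~\ref{prop:dim} is optimal.
Whether this smoothing can be exploited while keeping small explicit constants is
a natural next question.

\end{document}
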